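# Budgeted Maximum Graph Coverage by Unions of Few Paths

Claude

*Autonomous unpublished manuscript*

**Abstract** Krumke, Marathe, Poensgen, Ravi and Wirth gave a fully polynomial approximation scheme for budgeted maximum coverage when the covering sets are subpaths of a path. We determine what remains possible when each set may be a union of $t$ paths and costs are arbitrary. For every sufficiently large fixed $t$, it is NP-hard to achieve a performance above $1-1/e+C/t$, even on a path with unit node weights. For every fixed $t$, a deterministic polynomial time algorithm achieves $1-1/e+c/t$ on all trees with nonnegative weights. Here $c$ and $C$ are positive absolute constants. Unless P = NP, the optimal performance is therefore $1-1/e+\Theta(1/t)$. The same holds for covering by single paths, with arbitrary costs, in graphs with a feedback vertex set of size $t$.

**Keywords:** budgeted maximum coverage, hardness of approximation, multiple intervals, rounding

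## 1 Introduction, Preliminaries, and Related Work

In the *budgeted maximum coverage* problem we are given weighted ground elements, a family of sets with costs, and a budget. We seek an affordable subfamily whose union is as heavy as possible. Khuller et al. [KMN99] achieve performance $1-1/e$. By a theorem of Feige [Fei98], no better constant is possible unless P = NP.

Krumke et al. [KM+02] introduced the graph version GC, in which the ground elements are the nodes of a host graph and every set induces a connected subgraph. If all sets induce paths, the problem is called path-GC. They showed that GC on paths is NP-hard and has a fully polynomial approximation scheme (FPAS). We ask how far this positive result extends when the sets have several pieces, or when the host graph is a few nodes away from a forest.

**Definition 1 (Coverage by unions of $t$ paths)**
*An instance of $t$-path-GC consists of a graph $G=(V,E)$, weights $w\colon V\to\mathbb Q_{\ge0}$, a family $F$ of node sets with costs $c\colon F\to\mathbb Q_{\ge0}$, and a budget $B$. Each member of $F$ is the union of at most $t$ paths of $G$. We seek $F'\subseteq F$ with $c(F')\le B$ that maximizes the weight $w(F')$ of its union.*

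We show that, unless P = NP, the best polynomial time performance is $1-1/e+\Theta(1/t)$, both on paths and on trees (Theorems 7 and 10). Section 4 transfers this to path-GC. Our lower bounds use nonuniform costs, and we claim none for unit costs.

Ratios above $1-1/e$ are known for sets of bounded cardinality [BKL12] and for geometric set systems of low shallow-cell complexity [BCM26]. Our concern is the exact order of the improvement, and mainly the lower bound. The usual way to obtain such a bound is to sample ground elements until every set has size $t$, as Trevisan [Tre01] did for set cover. On Feige's instances this gives a randomized reduction with a sampling error of order $\sqrt{(\log t)/t}$. We reach $O(1/t)$ deterministically by nesting intervals of many different lengths.

The reduction substitutes a matching instance into itself, in the tradition of self-improving reductions such as [ABSS97]. It does not use parallel repetition and rests on the following two results.

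**Theorem 2 ([Pet94])**
*There is a rational $\gamma\in(0,1]$ for which the following problem is NP-hard. Given $M\subseteq[n]^3$ in which every value occurs at most three times in each coordinate, decide whether $M$ has a matching of size $n$ or every matching has size at most $n/(1+\gamma)$.* □

Here a matching is a set of triples no two of which agree in any coordinate.

**Theorem 3 ([MS65])**
*If a graph $(V,E)$ has independence number $\nu$, then every $y\in\mathbb R_{\ge0}^V$ satisfies*
$$\sum_{v\in V} y_v^2+2\sum_{\{u,v\}\in E}y_uy_v\ \ge\ \frac1\nu\Big(\sum_{v\in V} y_v\Big)^2 .\qquad\square$$

## 2 Maximum Graph Coverage on Paths

This section proves the lower bound. Fix a large integer $t$ and an instance $M$ as in Theorem 2. We use the absolute constants
$$q:=\frac1{1+\gamma/2},\qquad a:=\frac\gamma{144},\qquad K:=\frac{10^6}{\gamma^2},\qquad \mu:=\frac{a(1-q)}4 .$$
Let $R=O(\log t)$ be the least integer with $(1-\mu)^R\le1/t$. Then also $q^R\le1/t$.

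### 2.1 Constructing the Instance

We first describe a continuous instance. Its ground set consists of *tracks*, each a copy of $[0,1)$. For $k=R,\dots,2R$ there are $t_k$ tracks of *rank* $k$, over which a total weight $\omega_k$ is spread uniformly, where
$$t_k:=\Big\lceil\frac{t}{4(k-R+1)^2}\Big\rceil,\qquad \omega_k:=\mu(1-\mu)^{k-R}.$$
For large $t$ there are at most $t/2+R+1\le t$ tracks. Their total weight is $1-\beta$, where $\beta:=(1-\mu)^{R+1}\le1/t$.

**Boxes and Tilings.** A *box* $X$ on a set of tracks consists of one interval $X_i$ in each of these tracks. All its intervals have the same length $|X|$, the *size* of the box. Unless stated otherwise, a box uses all tracks. A *tiling* of $X$ is a finite family of boxes on the same tracks whose intervals partition every $X_i$. A *random tile* is drawn with probability proportional to its size.

Suppose that the tracks are partitioned into groups, and that for each group $g$ we have a tiling $\mathcal T_g$ of the restriction $X|_g$. The *mix* of these tilings has one tile for every choice $(Z_g)_g$ with $Z_g\in\mathcal T_g$. This tile has size $|X|\prod_g(|Z_g|/|X|)$, and on the tracks of $g$ its intervals are cut from those of $Z_g$. The sizes of the tiles using a given $Z_g$ add up to $|Z_g|$, so this defines a tiling of $X$. For a random tile of the mix, the $Z_g$ are independent random tiles of the $\mathcal T_g$.

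**The Recursion.** A track is *free* at level $l$ if its rank is at least $l$, and *tied* otherwise. At level $l$, each free track is a group by itself. The tied tracks, if there are any, form one further group.

Every triple meets at most six others. We color $M$ with seven colors so that each color class is a matching, and order the triples by color.

The procedure $\mathrm{Build}(l,X)$ creates covering sets inside the box $X$ and returns a tiling of $X$. For $l=0$ it creates the single set $\bigcup_iX_i$, of cost $|X|$, and returns $\{X\}$. For $l\ge1$ it proceeds as follows.

1. Cut $X$ into equal boxes $X(h,v)$. Here $v\in[n]$, and $h$ ranges over all maps from the groups to $\{1,2,3\}$ that send the tied group to $1$. Give each restriction $X(h,v)|_g$ a *current tiling*, initially with one tile.
2. For every $h$, process the triples $p\in M$ in order. The *window* $W(h,p)$ is the box that agrees with $X(h,p_{h(g)})$ on each group $g$. Mix the current tilings of its restrictions, and call $\mathrm{Build}(l-1,Y)$ for every tile $Y$ of the mix. The tiles returned by these calls form a tiling of the window. Its restrictions to the groups replace the current tilings just used.
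3. For each group $g$, the current tilings together form a tiling of $X|_g$. Return the mix of these tilings.

The instance consists of the sets created by $\mathrm{Build}(2R,\cdot)$ on the box of size $1$, with budget $1$. We denote a call by its box, and refer to the calls in Step 2 as its *children*.

Call a box *clean* if each of its intervals is contained in, or disjoint from, each set created so far. Step 2 refines the current tilings wherever it creates sets. By induction, every call starts on a clean box and returns clean tiles.

**Lemma 4**
*For fixed $t$, the instance can be written in polynomial time as an instance of $t$-path-GC on a path, with unit node weights and polynomially bounded integer costs. If $M$ has a matching of size $n$, then all nodes can be covered within the budget.*

*Proof.* We claim that all sizes occurring within a call $X$ of level $l$ are integer multiples of $(3n)^{-b_l}|X|$, where $b_l$ depends only on $l$ and $t$. Suppose that the relative sizes in the current tilings are multiples of $(3n)^{-b}$ before a color is processed. Afterwards they are multiples of $(3n)^{-tb-b_{l-1}}$, because windows of one color are disjoint. There are seven colors, followed by one final mix. The claim follows by induction on $l$.

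Thus all endpoints are multiples of $1/N$, where $N$ is polynomial in $n$. Since $|M|\le3n$, the children of a call $X$ have total size at most $3|X|$. So at most $3^{2R}N$ sets are created.

Replace each elementary interval of length $1/N$ by a number of consecutive unit weight nodes proportional to its weight. These numbers depend only on $t$. Concatenate the tracks, and multiply the costs and the budget by $N$. Every set is now a union of at most $t$ subpaths.

If $M'$ is a matching of size $n$, then the windows $W(h,p)$ with $p\in M'$ tile $X$, and each window is tiled by children. By induction, $X$ can be covered at cost $|X|$. □

### 2.2 Estimating the Coverage of a Call

From now on, assume that every matching in $M$ has size at most $n/(1+\gamma)$. Fix a selection $F'$ of cost at most $1$ in the continuous instance. For a call $X$, let $f_i(X)$ be the fraction of $X_i$ covered by the selected sets created during that call.

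We compare these fractions with a single number $\varphi(X)\in[0,1]$. At level $0$, let $\varphi(X)$ be $1$ if the set is selected and $0$ otherwise. At level $l\ge1$, summing over the children $Y$, put
$$m:=\sum_Y\frac{|Y|}{|X|}\varphi(Y)\le3,\qquad s:=\sum_Y\frac{|Y|}{|X|}\varphi(Y)^2,\qquad a_l:=a\,q^{\max\{R-l,0\}},$$
and define
$$\varphi(X):=\begin{cases}\min\{1,m\},&\text{if } m^2\le qs,\\ \min\{1,m-a_lm^2\},&\text{otherwise.}\end{cases}\tag{1}$$
The *excess* of a call of level $l$ is
$$\operatorname{exc}(X):=\sum_{i\text{ free at level }l}\big(f_i(X)-\varphi(X)\big)^+ .$$

The first case of (1) is the union bound. In the second case the selection is spread out, and the next lemma shows that the children must then overlap on most free tracks.

**Lemma 5**
*Every call $X$ of level $l\ge1$ satisfies*
$$\operatorname{exc}(X)\le\sum_Y\frac{|Y|}{|X|}\operatorname{exc}(Y)+Ka_lm .$$

*Proof.* We first replace the coverage of each child by its estimate. For a free track $i$ and a child $Y$, let $\chi_{Y,i}$ be the indicator of the part of $Y_i$ covered by selected sets of that child. Choose $\alpha_{Y,i}\colon Y_i\to[0,1]$ with mean $\varphi(Y)$ as follows. If $f_i(Y)>\varphi(Y)$, scale $\chi_{Y,i}$ down. Otherwise raise it by a constant on the uncovered part. Extend both functions by zero outside $Y_i$.

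Let $\tilde f_i$ be the mean of $1-\prod_Y(1-\alpha_{Y,i})$ over $X_i$. This expression is increasing and 1-Lipschitz in each $\alpha_{Y,i}$. Hence
$$f_i(X)\le\tilde f_i+\sum_Y\frac{|Y|}{|X|}\big(f_i(Y)-\varphi(Y)\big)^+,\qquad \tilde f_i\le\min\{1,m\}.$$
A track that is free at level $l$ is also free at level $l-1$. It therefore suffices to prove $\sum_i(\tilde f_i-\varphi(X))^+\le Ka_lm$.

In the first case of (1) this sum is zero. In the second case, $m>0$ and $s<(1+\gamma/2)m^2\le2m^2$. We claim that every set $J$ of $j\ge K/m$ free tracks satisfies
$$\frac1j\sum_{i\in J}\tilde f_i\le m-am^2.\tag{2}$$
Given (2), fewer than $K/m$ tracks have $\tilde f_i>m-am^2$. Each of them contributes at most $a_lm^2$ to the sum, and the others contribute nothing. So it remains to prove (2).

Choose $h$ uniformly at random. For $p\in M$, let $y_p$ and $z_p$ be the means of $\varphi(Y)$ and $\varphi(Y)^2$ for a random child $Y$ in the window $W(h,p)$. Put $m_h:=\frac1n\sum_py_p$ and $s_h:=\frac1n\sum_pz_p$. Then
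$$\mathbb E\,m_h=m,\qquad \mathbb E\,s_h=s,\qquad y_p^2\le z_p,\qquad m_h^2\le3s_h .$$

A *conflict* is a tuple $(p,p',\rho)$ such that $p$ precedes $p'$ and $p_\rho=p'_\rho$. Each triple takes part in at most six conflicts. Let $J_\rho:=\{i\in J:h(i)=\rho\}$, and let $\alpha_{p,i}$ be the sum of the $\alpha_{Y,i}$ over the children in $W(h,p)$. On a track $i\in J_\rho$, the two windows of a conflict $(p,p',\rho)$ have the same interval. Let $o_i$ be the mean of $\alpha_{p,i}\alpha_{p',i}$ on this interval.

Take a random child $Y$ in the later window $W(h,p')$. The function $\alpha_{p,i}$ has a constant value $A_i$ on $Y_i$, determined by the tile of track $i$ from which $Y_i$ was cut. Free tracks are mixed independently, so the $A_i$ with $i\in J_\rho$ are independent. They lie in $[0,1]$ and have mean $y_p$, so their sum has variance at most $jy_p$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in J_\rho}o_i=\mathbb E_Y\Big[\varphi(Y)\sum_{i\in J_\rho}A_i\Big]\ge|J_\rho|\,y_py_{p'}-\sqrt{jy_pz_{p'}} .\tag{3}$$
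A second application of that inequality bounds the total error:
$$\mathbb E_h\,\frac1n\sum_{\text{conflicts}}\sqrt{jy_pz_{p'}}\le6\sqrt{jms}\le\frac{9jm^2}{\sqrt K}\le\frac{\gamma jm^2}{96}.\tag{4}$$

For the main term, put $P_h:=\frac1n\sum_{\text{conflicts}}y_py_{p'}$. Theorem 3, applied to the intersection graph of $M$, gives
$$s_h+2P_h\ge(1+\gamma)m_h^2 .$$
Call $h$ *good* if $|J_\rho|\ge j/6$ for all three $\rho$. By Chebyshev's inequality, $h$ is bad with probability at most $24/j\le72/K$. Thus
$$\mathbb E[\mathbf 1_{\rm bad}\,m_h]\le\sqrt{(72/K)\cdot3s}\le\gamma m/40 .$$
It follows that $\mathbb E[\mathbf 1_{\rm good}\,m_h^2]\ge(1-\gamma/40)^2m^2$, and hence
$$2\,\mathbb E[\mathbf 1_{\rm good}\,P_h]\ge(1+\gamma)(1-\gamma/40)^2m^2-(1+\gamma/2)m^2\ge\gamma m^2/4.\tag{5}$$

Each point of a track lies in at most three windows, and numbers $\alpha_1,\alpha_2,\alpha_3\in[0,1]$ satisfy
$$1-\prod_r(1-\alpha_r)\le\sum_r\alpha_r-\frac23\sum_{r<r'}\alpha_r\alpha_{r'} .$$
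Averaging this inequality and using (3)–(5), we obtain
$$\frac1j\sum_{i\in J}\tilde f_i\le m-\frac23\Big(\frac16\cdot\frac{\gamma m^2}8-\frac{\gamma m^2}{96}\Big)=m-am^2 .$$
This is (2). □

We now sum over all calls of level $l$, and write
$$\Phi_l:=\sum_X|X|\varphi(X),\qquad Q_l:=\sum_X|X|\varphi(X)^2,\qquad D_l:=\sum_X|X|\operatorname{exc}(X).$$
We have $\Phi_0=Q_0=c(F')\le1$ and $D_0=0$. Both cases of (1) give $\varphi\le m$ and $\varphi^2\le qs+(m-\varphi)/a_l$. Together with Lemma 5, this yields
$$d_l:=\Phi_{l-1}-\Phi_l\ge0,\qquad Q_l\le qQ_{l-1}+\frac{d_l}{a_l},\qquad D_l\le D_{l-1}+Ka_l .\tag{6}$$

### 2.3 Hardness of the Problem

The bound on the excess grows by a constant at each level above $R$. This is why the tracks that stay free for long have little weight. Once tracks are tied, a potential function controls them with no further loss.

Let $u_k$ be the average length left uncovered by $F'$ on a track of rank $k$.

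**Lemma 6**
*For $k=R,\dots,2R$,*
$$2-e\,u_k\le\Phi_k+4Q_k+\frac{4+3D_k}{t_k}.$$

*Proof.* Define $\psi(x):=\ln x$ for $x\in[1/e,1]$ and $\psi(x):=ex-2$ for $x\in[0,1/e]$. Then $\psi(x)\le ex-2$, $\ 0\le\psi'(x)\le e$ and $x\psi'(x)\le1$. Moreover, $\psi'$ is $e^2$-Lipschitz.

Run the construction, and let each selected set cover its intervals from the moment it is created. For a clean box $Z$, let $x(Z)$ be the fraction of its $t_k$ intervals of rank $k$ that are uncovered. Its *potential* is $|Z|\psi(x(Z))$. For a call $X$ of level at least $k$, let $\Delta(X)$ be the potential of $X$ when the call starts, minus the total potential of the returned tiles when it ends.

At a level above $k$, all tracks of rank $k$ belong to the tied group. Apart from its recursive calls, the procedure only cuts boxes of this group into smaller boxes, which preserves the total potential. Hence $\Delta(X)=\sum_Y\Delta(Y)$ at these levels. The outermost call starts with potential $0$ and ends with potential at most $eu_k-2$. Therefore
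$$2-eu_k\le\sum_{X\text{ of level }k}\Delta(X).\tag{7}$$

Consider a call $X$ of level $k$. Let $x:=x(X)$ at its start, and let $\varphi:=\varphi(X)$. Step 3 mixes the tracks of rank $k$ independently. In a random returned tile, each previously uncovered track $i$ of rank $k$ is thus covered independently with probability $f_i(X)$.

Lower these probabilities to $\min\{f_i(X),\varphi\}$. This changes the expectation of $\psi$ by at most $e\operatorname{exc}(X)/t_k$. The fraction $\theta$ of newly covered tracks then satisfies $\mathbb E\,\theta\le x\varphi$ and $\mathbb E\,\theta^2\le\varphi^2+\varphi/t_k$. Since $\psi(x)-\psi(x-\theta)\le\psi'(x)\theta+4\theta^2$, we get
$$\frac{\Delta(X)}{|X|}\le\varphi+4\varphi^2+\frac{4\varphi+3\operatorname{exc}(X)}{t_k}.$$
Insert this into (7) and use $\Phi_k\le1$. □

It remains to add these inequalities with the weights $\omega_k$. The weights are chosen so that the losses $d_l$ pay for the quadratic terms.

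**Theorem 7 (Hardness of $t$-path-GC on paths)**
*There is an absolute constant $C$ such that, for every sufficiently large fixed $t$, it is NP-hard to distinguish the following cases of $t$-path-GC on paths:*

*(i) some feasible selection covers all nodes;*

*(ii) every feasible selection covers at most a fraction $1-1/e+C/t$ of the nodes.*

*This holds with unit node weights and polynomially bounded integer costs.*

*Proof.* By Theorem 2 and Lemma 4, it suffices to show that the selection $F'$ fixed above leaves weight at least $1/e-O(1/t)$ uncovered.

For $1\le l\le2R$, put $\pi_l:=(1-\mu)^{\max\{l-R,0\}}$. The tracks of rank at least $l$ have total weight $\pi_l-\beta$. Since $\sum_ld_l\le1$,
$$\sum_k\omega_k\Phi_k=(1-\beta)\Phi_0-\sum_ld_l(\pi_l-\beta)\le1-\sum_ld_l\pi_l .\tag{8}$$
By (6), we have $Q_k\le q^k+\sum_{l\le k}q^{k-l}d_l/a_l$. Moreover,
$$\frac1{a_l}\sum_{k\ge\max\{l,R\}}\omega_kq^{k-l}\le\frac{\mu\pi_l}{a(1-q)}=\frac{\pi_l}4 .$$
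As $q^R\le1/t$, it follows that
$$4\sum_k\omega_kQ_k\le\frac4t+\sum_ld_l\pi_l .\tag{9}$$
Finally, (6) gives $D_k\le Ka\big(\frac1{1-q}+k-R\big)$. Hence
$$\sum_k\omega_k\frac{4+3D_k}{t_k}=O\Big(\frac1t\sum_{i\ge0}(i+1)^3(1-\mu)^i\Big)=O(1/t).\tag{10}$$

Lemma 6 and (8)–(10) yield
$$2(1-\beta)-e\sum_k\omega_ku_k\le1+O(1/t).$$
So the uncovered weight $\sum_k\omega_ku_k$ is at least $1/e-O(1/t)$, out of a total weight of at most $1$. All implied constants depend only on $\gamma$. □

## 3 Maximum Graph Coverage on Trees

We now show that the order $1/t$ in Theorem 7 is best possible, even if the host is an arbitrary tree. The algorithm spends most of the budget at random and biases the rest towards sets that happened to remain uncovered. Biasing after a random partial solution is also the idea of Barak et al. [BM+15] for constraint satisfaction.

### 3.1 Overlaps in a Fractional Solution

Let $x\in[0,1]^F$ be an optimal solution of the linear relaxation
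$$L:=\max\Big\{\sum_vw(v)\min\{1,z_v\}\ :\ z_v=\sum_{S\ni v}x_S,\ \ \sum_Sc(S)x_S\le B\Big\}.$$
Call $v$ a *core* node if $1/2\le z_v\le2$. Let $\hat w$ agree with $w$ on core nodes and vanish elsewhere. The next lemma is the only place where the tree is used.

**Lemma 8**
*For $t$-path-GC on trees,*
$$\sum_{S:\,\hat w(S)>0}\ \sum_Tx_Sx_T\frac{\hat w(S\cap T)^2}{\hat w(S)}\ge\frac{\hat w(V)}{128t}.$$

*Proof.* Root the tree. For $v\in S$, walk from $v$ towards the root for as long as the walk stays in $S$. Let $b_S(v)$ be the $\hat w$-weight of the nodes visited. If $v\in S\cap T$, then $\hat w(S\cap T)\ge\min\{b_S(v),b_T(v)\}$.

Call $v$ *deep* in $S$ if $b_S(v)\ge\hat w(S)/(4t)$. The set $S$ is a union of at most $2t$ paths directed towards the root. On each of them, the nodes that are not deep weigh at most $\hat w(S)/(4t)$, as one sees by considering the lowest such node. So the deep nodes carry at least half of $\hat w(S)$.

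Let $\lambda_v$ be the sum of $x_S$ over the sets in which $v$ is deep. Then
$$\sum_v\hat w(v)\lambda_v\ge\frac12\sum_v\hat w(v)z_v\ge\frac{\hat w(V)}4 .$$

The sum in the lemma equals
$$\sum_{v:\,\hat w(v)>0}\hat w(v)\sum_{S,T\ni v}x_Sx_T\frac{\hat w(S\cap T)}{\hat w(S)} .$$
Keep only the pairs for which $v$ is deep in both sets and $b_S(v)\le b_T(v)$. Their products $x_Sx_T$ sum to at least $\lambda_v^2/2$, and for each of them the fraction is at least $1/(4t)$. By the Cauchy–Schwarz inequality, $\sum_v\hat w(v)\lambda_v^2\ge\hat w(V)/16$. The claim follows. □

### 3.2 Rounding Small Sets

**Lemma 9**
*Consider $t$-path-GC on a tree with $B,L>0$. Suppose that $c(S)\le\eta B$ and $w(S)\le\eta L$ for all $S\in F$, where $\eta\le1$. Then one can find in deterministic polynomial time a feasible selection of weight at least*
$$\Big(1-\frac1e+\frac{2\cdot10^{-8}}t-O(t\sqrt\eta)\Big)L .$$

*Proof.* Sample each set $S$ independently with probability $0.9x_S$. Let $\xi_v$ indicate that $v$ lies in no sampled set, and put $U_S:=\sum_{v\in S}\hat w(v)\xi_v$.

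Call $S$ *efficient* if $\hat w(S)>0$ and $c(S)L\le512tB\,\hat w(S)$. Put
$$h_S:=\frac{U_S-\mathbb EU_S}{\hat w(S)}\in[-1,1]$$
for efficient sets, and $h_S:=0$ for the others. Define $y_S:=1$ if $S$ is sampled, and $y_S:=x_S(1+h_S)/10$ otherwise. We estimate the value
$$H(y):=\sum_vw(v)\Big(1-\prod_{S\ni v}(1-y_S)\Big)$$
and the cost of $y$, and then round $y$.

*The value.* Let $g_v:=\frac1{10}\sum_{S\ni v}x_Sh_S$. On core nodes $|g_v|\le1/5$, so $e^{-g_v}\le1-g_v+g_v^2$. Hence $H(y)$ is at least
$$Y:=\sum_{v\text{ not core}}w(v)(1-\xi_v)+\sum_{v\text{ core}}w(v)\big(1-\xi_ve^{-z_v/10}(1-g_v+g_v^2)\big).$$
A core node has $\mathbb E\xi_v\ge10^{-z_v}\ge10^{-2}$. For core nodes $u,v$ this gives
$$\operatorname{Cov}(\xi_u,\xi_v)=\mathbb E\xi_u\,\mathbb E\xi_v\Big(\prod_{T\ni u,v}\frac1{1-0.9x_T}-1\Big)\ge9\cdot10^{-5}\sum_{T\ni u,v}x_T .\tag{11}$$

The inefficient sets $S$ satisfy $\sum_Sx_S\hat w(S)\le L/(512t)$. Since $\sum_Tx_T\hat w(S\cap T)\le2\hat w(S)$, they contribute at most $L/(256t)$ to the sum in Lemma 8. That lemma and (11) therefore give
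$$\Gamma:=\sum_{S\text{ efficient}}x_S\frac{\operatorname{Var}U_S}{\hat w(S)}\ge9\cdot10^{-5}\,\frac{2\hat w(V)-L}{256t}.\tag{12}$$
The covariances in (11) are nonnegative, and $g_v^2\le0.02\sum_{S\ni v}x_Sh_S^2$ on core nodes. Hence
$$\sum_v\hat w(v)e^{-z_v/10}\,\mathbb E[\xi_vg_v]\ge\frac{e^{-0.2}}{10}\Gamma\ge0.08\,\Gamma,\qquad\sum_v\hat w(v)\,\mathbb Eg_v^2\le0.02\,\Gamma .$$

For every node, $1-e^{-z_v/10}\,\mathbb E\xi_v\ge1-e^{-z_v}\ge(1-1/e)\min\{1,z_v\}$. Outside the core we even have $1-\mathbb E\xi_v\ge1-e^{-0.9z_v}\ge0.72\min\{1,z_v\}$. Let $L_0$ be the contribution of the nodes outside the core to $L$. Using (12) and $\hat w(V)\ge L-L_0$, we conclude that
$$\mathbb EY\ge\Big(1-\frac1e\Big)L+0.08L_0+0.06\,\Gamma\ge\Big(1-\frac1e+\frac{2\cdot10^{-8}}t\Big)L .\tag{13}$$

*The cost.* The cost of $y$ is at most
$$Z:=\sum_{S\text{ sampled}}c(S)+\frac1{10}\sum_Sc(S)x_S(1+h_S),$$
and $\mathbb EZ\le B$. Changing whether $T$ is sampled changes $U_S$ by at most $\hat w(S\cap T)$. By the definition of efficiency, it changes $Z$ by at most $c(T)+512tB\,\hat w(T)/L$. The Efron–Stein inequality [BLM13, Theorem 3.1] bounds the variance by the sum of these squared changes, each multiplied by the sampling probability of $T$. As $\sum_Tx_T\hat w(T)\le2L$, we get
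$$\operatorname{Var}Z\le\sigma^2B^2,\qquad\text{where }\sigma:=3\cdot512\,t\sqrt\eta .$$

*The rounding.* The expression
$$Y-\frac{L(Z-\mathbb EZ)^2}{\sigma B^2}$$
has expectation at least $\mathbb EY-\sigma L$. It is a polynomial of degree at most three in the $\xi_v$ and the sampling indicators. Each of its monomials is a conjunction of conditions on independent bits, so its conditional expectations can be computed in polynomial time. Rational approximations of the coefficients suffice.

Fix the bits one at a time without decreasing the conditional expectation. Since $|r|\le\sigma+r^2/\sigma$ for all real $r$, the resulting outcome satisfies
$$H(y)-L\,\frac{(Z-B)^+}{B}\ge\mathbb EY-2\sigma L .$$

If $Z>B$, replace $y$ by $y':=(B/Z)y$. The function $H$ is concave along rays from the origin in $[0,1]^F$, and $H(y')\le L$ because $y'$ is feasible for the relaxation. Thus $H(y)\le(Z/B)H(y')\le H(y')+L(Z-B)/B$. In either case we have a vector of cost at most $B$ and value at least $\mathbb EY-2\sigma L$.

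Now apply pipage rounding [AS04]. Raise all coordinates of cost zero to $1$. The function $H$ is convex along any line on which one coordinate increases and another decreases. We can therefore keep the cost fixed and avoid decreasing $H$ until at most one coordinate is fractional. Dropping that set loses at most $\eta L$. Inequality (13) completes the proof. □

### 3.3 Approximating the Problem

Partial enumeration, as in [KMN99, KST13], removes the assumptions of Lemma 9.

**Theorem 10 (Approximating $t$-path-GC on trees)**
*For every fixed $t$, there is a deterministic polynomial time algorithm for $t$-path-GC on trees with performance $1-1/e+10^{-8}/t$.*

*Proof.* Choose $\eta$ sufficiently small in terms of $t$, with $1/\sqrt\eta$ an integer. Try all selections of at most $\eta^{-2}$ sets. If none is optimal, order an optimal selection greedily by marginal weight, and consider the trial in which $F_0$ consists of its first $\eta^{-2}$ sets.

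Give the nodes covered by $F_0$ weight zero, and put $B':=B-c(F_0)$. Delete every set whose remaining weight exceeds $\eta^2w(F_0)$ or whose cost exceeds $\eta B'$. By the greedy order, no remaining set of the optimal selection is deleted for its weight. At most $1/\eta$ of them are deleted for their cost. So the value $L$ of the remaining relaxation satisfies
$$w(F_0)+L\ge\mathrm{OPT}-\eta\,w(F_0).$$

If $L\le\eta\,w(F_0)$, then $F_0$ has performance at least $1-2\eta$. If $B'=0$, add all remaining sets. Otherwise every remaining set has weight at most $\eta L$, and Lemma 9 applies. Adding its selection to $F_0$ gives performance at least $1-1/e+2\cdot10^{-8}/t-O(t\sqrt\eta)$. This suffices for small $\eta$. □

## 4 Maximum Graph Coverage on Graphs Close to Forests

We return to the connected sets of [KM+02]. A *feedback vertex set* is a set of nodes whose removal leaves a forest.

**Corollary 11 (Path-GC with a small feedback vertex set)**
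*Consider path-GC with nonnegative weights and arbitrary costs, on graphs with a feedback vertex set of size at most $t$. For every fixed $t$, performance $1-1/e+10^{-8}/(2t+1)$ is achievable in polynomial time. For every sufficiently large fixed $t$, any performance above $1-1/e+C/t$ is NP-hard to achieve, even with weights in $\{0,1\}$.*

*Proof.* Delete the edges incident with the feedback vertex set, and extend the resulting forest to a tree on all nodes. Each path of the original graph is a union of at most $2t+1$ paths of this tree. So Theorem 10 applies.

For the lower bound, use the instance of Theorem 7 without concatenating its tracks. Add a hub node between each two consecutive tracks. For each set $S$ and each hub, add two private nodes adjacent to the hub. Join one to the right end of the interval of $S$ on the preceding track, and the other to the left end of its interval on the following track.

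Give all new nodes weight zero, and extend $S$ by all hubs and by its own private nodes. The extended set induces a path, and every selection has the same weight as before. Removing the fewer than $t$ hubs leaves a forest. □

## 5 Conclusion and Open Problems

Table 1 collects the results. With arbitrary costs, the advantage over $1-1/e$ decays in inverse proportion to the number of pieces of a set, and allowing trees instead of paths does not change this order.

| problem | host graph | achievable | NP-hard to exceed |
|---|---|---|---|
| GC | path | FPAS [KM+02] | (exact solution is NP-hard [KM+02]) |
| $t$-path-GC | path or tree | $1-1/e+\Omega(1/t)$ [*Theorem 10*] | $1-1/e+O(1/t)$ [*Theorem 7*] |
| path-GC | feedback vertex set of size $t$ | $1-1/e+\Omega(1/t)$ [*Corollary 11*] | $1-1/e+O(1/t)$ [*Corollary 11*] |

Table 1: Approximability with arbitrary costs and nonnegative weights, for large fixed $t$.

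We have not optimized the constants, and the bounds do not determine the threshold for any individual $t$. Two features of the reduction also limit its scope: its costs vary widely, and its sets become connected only through additional nodes. It therefore does not settle the thresholds for unit costs or for connected subtrees with $t$ leaves in a tree.

## References

[ABSS97] S. Arora, L. Babai, J. Stern, and Z. Sweedyk · *The hardness of approximate optima in lattices, codes, and systems of linear equations* · Journal of Computer and System Sciences **54** (1997), 317–331.

[AS04] A. A. Ageev and M. I. Sviridenko · *Pipage rounding: a new method of constructing algorithms with proven performance guarantee* · Journal of Combinatorial Optimization **8** (2004), 307–328.

[BCM26] S. Bhore, T. M. Chan, and P. Manurangsi · *Approximation algorithms for geometric maximum coverage* · arXiv:2607.29160, 2026.

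[BKL12] A. Badanidiyuru, R. Kleinberg, and H. Lee · *Approximating low-dimensional coverage problems* · Proceedings of SoCG, 2012.

[BLM13] S. Boucheron, G. Lugosi, and P. Massart · *Concentration inequalities* · Oxford University Press, 2013.

[BM+15] B. Barak, A. Moitra, R. O'Donnell, P. Raghavendra, O. Regev, D. Steurer, L. Trevisan, A. Vijayaraghavan, D. Witmer, and J. Wright · *Beating the random assignment on constraint satisfaction problems of bounded degree* · Proceedings of APPROX/RANDOM, 2015.

[Fei98] U. Feige · *A threshold of ln n for approximating set cover* · Journal of the ACM **45** (1998), 634–652.

[KM+02] S. O. Krumke, M. V. Marathe, D. Poensgen, S. S. Ravi, and H.-C. Wirth · *Budgeted maximum graph coverage* · ZIB-Report 02-24, 2002.

[KMN99] S. Khuller, A. Moss, and J. Naor · *The budgeted maximum coverage problem* · Information Processing Letters **70** (1999), 39–45.

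[KST13] A. Kulik, H. Shachnai, and T. Tamir · *Approximations for monotone and nonmonotone submodular maximization with knapsack constraints* · Mathematics of Operations Research **38** (2013), 729–739.

[MS65] T. S. Motzkin and E. G. Straus · *Maxima for graphs and a new proof of a theorem of Turán* · Canadian Journal of Mathematics **17** (1965), 533–540.

[Pet94] E. Petrank · *The hardness of approximation: gap location* · Computational Complexity **4** (1994), 133–157.

[Tre01] L. Trevisan · *Non-approximability results for optimization problems on bounded degree instances* · Proceedings of STOC, 2001, pp. 453–461.
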